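# Robust Performance Analysis of LTI Systems With a Single Uncertain Parameter: A Priori Exactness of the Dual LMI

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the dual linear matrix inequalities (LMIs) proposed by Ebihara, Onishi and Hagiwara for deciding whether a matrix depending on one real parameter has an imaginary eigenvalue somewhere on an interval. Their theorem draws a conclusion from a feasible dual LMI when the computed solution passes a rank test. We show that this test can be dropped once the odd multiplier degree $N$ reaches an explicit value. For an $n\times n$ pencil $M_0+\theta M_1$ with $\mathrm{rank}(M_1)=r\ge1$ and $N\ge\min\{n-1,2r-1\}$, the dual LMI is feasible if and only if a worst case perturbation exists. For a linear fractional representation with a parameter block of size $l$, the degree $2l-1$ suffices for every $n$. Neither stability nor genericity is assumed, so the Hamiltonian matrices of robust $H_\infty$ analysis are covered. No smaller odd degree works for all problems with a given $n$, a given $r$, or a given $l$, respectively.

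**Index Terms**—Degree bounds, dual linear matrix inequalities (LMIs), exactness, robust performance analysis, spectral curves.

## I. INTRODUCTION

Many robustness questions for linear time-invariant (LTI) systems ask whether a parameter-dependent matrix avoids imaginary eigenvalues. In stability analysis this is the system matrix, and in performance analysis it is a Hamiltonian matrix. On a compact parameter set, a positive answer is always certified by a polynomial multiplier [3]. Fixing its degree gives an LMI, which may fail merely because the degree is too small.

Exactness tests on dual solutions address this ambiguity. Following Scherer [14], Ebihara, Onishi and Hagiwara [8] obtained a rank condition under which a dual solution yields worst case perturbations. A related asymptotically exact hierarchy, also with a rank test, appears in [13]. These tests are a posteriori. As pointed out in [8], the degree that guarantees an exact answer was unknown in general, even for one parameter.

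Degree bounds are available for robust *stability* of an $n\times n$ pencil $M_0+\theta M_1$. With $r=\mathrm{rank}(M_1)$, Zhang, Tsiotras and Iwasaki [16] obtained $\min\{r(2n-r+1)/2,\ n(n+1)/2-1\}$, and the bound of Henrion *et al.* [12] is $2n$. Degree one does not suffice [6]. The tools behind such bounds degenerate for Hamiltonian matrices, whose Lyapunov operator is always singular and whose Hermite form is zero. Exact LMIs for two-dimensional systems [4], [7] and exact symbolic methods [5] use other formulations. We know of no published degree bound for the hierarchy of [8] without a stability assumption.

This paper treats the single-parameter case and makes two contributions.

*1) Exactness Without a Rank Condition:* The dual LMI of [8, Theorem 1] is exact for every nonconstant pencil once $N\ge\min\{n-1,2r-1\}$, and each of its solutions then brackets a worst case perturbation. We also identify two situations in which every solution satisfies the rank condition. The dual LMI of [8, Theorem 3], for rational dependence with a parameter block of size $l$, is exact once $N\ge2l-1$.

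*2) Sharpness of the Degrees:* Each of the thresholds $n-1$, $2r-1$ and $2l-1$ is best possible for these odd-degree hierarchies, as a function of its own variable alone.

The proof uses the correspondence between matrix functions and sheaves on spectral curves [1]. One step counts signs of a form on a curve without real points, an idea used for scalar sums of squares by Blekherman *et al.* [2]. Another uses a theorem of Witt [15], whose results were applied to semidefinite matrix polynomials by Hanselka and Sinn [10].

Our notation is as follows. The set of real symmetric $n\times n$ matrices is $\mathbf S_n$, the spectrum of $A$ is $\lambda(A)$, and $\mathrm{He}\{A\}=A+A^T$. The unit circle is $\mathbf T$ and the Riemann sphere is $\mathbf P^1$. For a rational matrix $X$, we put $X^\sharp(z)=X(1/\bar z)^*$. For a coherent sheaf, $h^i=\dim H^i$, and $\chi$ is the Euler characteristic.

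## II. PROBLEM FORMULATION AND FUNDAMENTAL RESULTS

### A. Problem Formulation

Let $M(\theta)=M_0+\theta M_1$, where $M_0,M_1\in\mathbf R^{n\times n}$ and $r:=\mathrm{rank}(M_1)\ge1$. We call $\theta\in\mathbf R$ a *worst case perturbation* if $\lambda(M(\theta))\cap j\mathbf R\ne\emptyset$.

*Problem 1:* Given $\delta>0$, decide whether $\Theta_\delta:=[-\delta,\delta]$ contains a worst case perturbation.

A *multiplier* on an interval $\mathcal I$ is a polynomial $P:\mathbf R\to\mathbf S_n$, not necessarily definite, such that

$$\mathrm{He}\{P(\theta)M(\theta)\}\prec0\quad\forall\theta\in\mathcal I.\tag{1}$$

Let $N$ be a positive odd number and $q=(N+1)/2$. The following problem is from [8].

*Dual LMI Problem:* Find $\mathcal H_0,\dots,\mathcal H_{N+1}\in\mathbf S_n$ such that

$$\begin{gathered}0\ne\mathcal H:=[\mathcal H_{i+k}]_{i,k=0}^{q}\succeq0,\qquad\delta^2\overline{\mathcal H}-\underline{\mathcal H}\succeq0,\\ \mathrm{He}\{M_0\mathcal H_i+M_1\mathcal H_{i+1}\}=0\quad(i=0,\dots,N).\end{gathered}\tag{2}$$

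Here $\overline{\mathcal H}$ and $\underline{\mathcal H}$ consist of the leading and trailing $q\times q$ blocks of $\mathcal H$.

We recall the facts established in [8, Section II-B]. Problem (2) is feasible if there is no multiplier of degree at most $N$ on $\Theta_\delta$, and in particular if $\Theta_\delta$ contains a worst case perturbation. The first line of (2) alone implies that a full-rank factor $H$ of $\mathcal H=HH^T$ has block rows $H_0,H_0\Omega,\dots,H_0\Omega^q$ for some symmetric $\Omega$ with $\|\Omega\|\le\delta$. Finally, if a solution satisfies

$$\mathrm{rank}(\overline{\mathcal H})=\mathrm{rank}(\mathcal H),\tag{3}$$

then every eigenvalue of $\Omega$ is a worst case perturbation.

### B. Fundamental Results

Our main result is the following.

**Theorem 1:** Let $N$ be a positive odd number with $N\ge N_*:=\min\{n-1,2r-1\}$.

i) Problem (2) is feasible if and only if $\Theta_\delta$ contains a worst case perturbation.

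ii) For every solution of (2) and every associated $\Omega$, the interval $[\lambda_{\min}(\Omega),\lambda_{\max}(\Omega)]$ contains a worst case perturbation.

iii) Every solution of (2) satisfies (3) in each of the following cases:

- a) $(-\delta,\delta)$ contains no worst case perturbation, and $N\ge N_*+2$;
- b) $M(\theta_0)$ and $-M(\theta_0)$ have no common eigenvalue for some $\theta_0\in\mathbf R$, and $N\ge2n-1$.

By i), bisection over $\delta$ at one fixed degree finds the exact robustness margin. When $\delta$ equals that margin, ii) shows that an extreme eigenvalue of $\Omega$ is a worst case perturbation. Case a) covers this same situation, and case b) covers generic pencils for every $\delta$.

Theorem 1 rests on the next result, which is proved in Section IV. McMillan degrees include poles at infinity.

**Theorem 2:** Let $\mathcal I$ be a compact interval, and let $M=M_{\rm p}+M_{\rm r}$ be a real $n\times n$ rational matrix. Suppose that $M_{\rm p}$ is a polynomial of degree at most $d$, and that $M_{\rm r}$ has McMillan degree at most $l$ and no pole in $\mathcal I$. If $M(\theta)$ has no imaginary eigenvalue for $\theta\in\mathcal I$, then (1) holds for a multiplier with

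$$\deg P\le\lfloor(n-1)(d+2l/n)\rfloor.\tag{4}$$

For a pencil, the choices $(d,l)=(1,0)$ and $(d,l)=(0,r)$ give $\deg P\le N_*$.

*Proof of Theorem 1:* Take a solution of (2). Let $u_k$ be an orthonormal basis of eigenvectors of $\Omega$, with eigenvalues $\theta_k$. The vectors $h_k=H_0u_k$ are nonzero because $H$ has full column rank, and

$$\mathcal H_i=\sum_k\theta_k^ih_kh_k^T\quad(i=0,\dots,N+1).\tag{5}$$

Multiply the equalities in (2) by symmetric matrices and take traces. This gives

$$\sum_kh_k^T\mathrm{He}\{P(\theta_k)M(\theta_k)\}h_k=0\tag{6}$$

for every symmetric polynomial matrix $P$ of degree at most $N$.

If the interval in ii) contained no worst case perturbation, Theorem 2 would supply a $P$ making every term in (6) negative. This proves ii). Together with the facts recalled above, it also proves i).

In case a), take a multiplier $P$ of degree at most $N_*$ on a compact subinterval of $(-\delta,\delta)$ containing all $\theta_k$ with $|\theta_k|<\delta$. Applying (6) to $(\delta^2-\theta^2)P$ shows that there are no such $\theta_k$. Thus $\Omega^2=\delta^2I$. Since $q\ge2$, the last block row of $H$ is a multiple of an earlier one, and (3) follows.

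In case b), we use the classical Hermite form. Put $p(x)=\det(xI-M(\theta))$ and write

$$\frac{p(-x)p(-y)-p(x)p(y)}{x+y}=\sum_{i,k}b_{ik}(\theta)x^iy^k.$$

This polynomial has total degree at most $2n-1$ in $(x,y,\theta)$. Hence $P=\sum b_{ik}(M^T)^iM^k$ is symmetric of degree at most $2n-1$. The Cayley–Hamilton theorem gives $\mathrm{He}\{PM\}=R^TR$ with $R=p(-M)$. By (6), $R(\theta_k)h_k=0$ for all $k$.

We have $\det R\not\equiv0$ and $\deg R\le n\le q$. Bring $R$ to row-reduced form, raise every row to degree $q$ by a power of $\theta$, and premultiply by the inverse of the leading coefficient. The result is a monic polynomial matrix of degree $q$ whose value at $\theta_k$ annihilates $h_k$. Therefore the rows of $H_0\Omega^q$ are combinations of the earlier rows of $H$, which is (3). ∎

### C. Examples and Sharpness

**Theorem 3:** For every $n\ge2$, some $n\times n$ pencil is Hurwitz on $\Theta_1$ but has no multiplier of degree at most $n-2$ there. For every $r\ge2$, some pencil with $\mathrm{rank}(M_1)=r$ is Hurwitz on $\Theta_1$ but has no multiplier of degree at most $2r-3$ there.

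For these pencils and the corresponding odd degrees, (2) is feasible although $\Theta_1$ contains no worst case perturbation. We do not claim that $N_*$ is optimal for every pair $(n,r)$.

*Proof:* Both examples have the form $A(\theta)-\varepsilon I$ with small $\varepsilon>0$, where $\lambda(A(\theta))\subset j\mathbf R$ on $\Theta_1$. Suppose that multipliers of a fixed degree bound exist along a sequence $\varepsilon\to0$. They are positive definite by Lyapunov's theorem. Normalizing their coefficients and taking a subsequence gives a polynomial $P$, with the same degree bound, such that

$$P\not\equiv0,\qquad P\succeq0,\qquad\mathrm{He}\{PA\}\preceq0\quad\text{on }\Theta_1.\tag{7}$$

It suffices to bound the degree of such a $P$ from below.

*1) Dependence on the size:* Let $Z$ be the upper shift matrix, $t=(1+\theta)/2$, and $A=(1-t)Z-tZ^T$. For $0<t<1$, put $\rho=\sqrt{(1-t)/t}$ and $D=\mathrm{diag}(1,\rho,\dots,\rho^{n-1})$. Then

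$$DAD^{-1}=\sqrt{t(1-t)}\,K,\qquad K=Z-Z^T,$$

so $A$ has imaginary spectrum. By (7), $Y=D^{-1}PD^{-1}\succeq0$ satisfies $YK-KY\preceq0$. The trace is zero, so $Y$ commutes with $K$.

The matrix $K$ has simple eigenvalues, with eigenvectors $(j^i\sin(ik\pi/(n+1)))_{i=1}^n$ for $k=1,\dots,n$. The first and last entries of each have the same nonzero modulus. Hence $Y_{11}=Y_{nn}$, and this number is positive unless $Y=0$. It follows that

$$t^{n-1}P_{nn}=(1-t)^{n-1}P_{11}\not\equiv0.$$

Thus $t^{n-1}$ divides $P_{11}$, and $\deg P\ge n-1$.

*2) Dependence on the rank:* Put $k=r-1$ and $n_i=2^{k-i}$. Let $\dot x=A(\theta)^Tx$ be the first-order form of

$$y_i^{(n_i)}=y_{i+1}-\theta y_i\quad(0\le i<k),\qquad\dot y_k=\theta\sum_{i<k}y_i^{(n_i-1)}.$$

The parameter enters only $r$ equations, so its coefficient has rank at most $r$. The first $k$ equations give

$$\theta y_i^{(n_i-1)}=y_{i+1}^{(2n_{i+1}-1)}-y_i^{(2n_i-1)}.$$

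The last equation therefore telescopes to $y_0^{(2n_0-1)}=0$. All solutions are polynomial in time, so $A$ is nilpotent. The constant solutions show that $\ker A^T$ is spanned by a vector $w(\theta)$ whose entries are $1,\theta,\dots,\theta^k$ and zeros.

By (7), the polynomial $\tau\mapsto P^{1/2}e^{A\tau}$ is bounded for $\tau\ge0$, and hence constant. Thus $PA=0$ and $P=c(\theta)ww^T$. Both $c$ and $c\,\theta^{2k}$ are entries of $P$, so $\deg P\ge2r-2$. Theorem 2 now shows that the rank is exactly $r$. ∎

### D. Connections to Robust $H_\infty$ Performance Analysis

Consider $G_\theta(s)=C(sI-A_0-\theta A_1)^{-1}B$ with $n_x$ states, $A_0$ Hurwitz and $A_1\ne0$. The Hamiltonian test for the level $\gamma$ is Problem 1 with

$$M_0=\begin{bmatrix}A_0&\gamma^{-2}BB^T\\-C^TC&-A_0^T\end{bmatrix},\qquad M_1=\begin{bmatrix}A_1&0\\0&-A_1^T\end{bmatrix}.$$

By Theorem 1, the dual LMI is exact at $N=\min\{2n_x-1,\ 4\,\mathrm{rank}(A_1)-1\}$ for all $\gamma$ and $\delta$.

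In the example of [8, Section II-C3], $A_1$ has rank one, so $N=3$ is guaranteed to be exact. This agrees with the computations reported there, where $N=3$ succeeded at all five tested levels and $N=1$ at four.

## III. RATIONAL PARAMETER-DEPENDENCE

Now let $M(\theta)=M_{11}+M_{12}(I_l-\theta M_{22})^{-1}\theta M_{21}$ with $l\ge1$. Here we also count $\theta$ as a worst case perturbation if $I_l-\theta M_{22}$ is singular. The dual problem of [8, Theorem 3] consists of the first line of (2), with $\mathcal H_i\in\mathbf S_{n+l}$, and

$$\begin{gathered}\mathrm{He}\{[M_{11}\ \ {-M_{12}}]\,\mathcal H_i\,[I_n\ \ 0]^T\}=0\quad(i=0,\dots,N),\\ \mathcal W\begin{bmatrix}\mathcal H_0&\mathcal H_1\\\mathcal H_1&\mathcal H_2\end{bmatrix}\mathcal W^T=0,\qquad\mathcal W=[0\ \ I_l\ \ M_{21}\ \ {-M_{22}}].\end{gathered}\tag{8}$$

**Theorem 4:** For odd $N\ge2l-1$, this dual problem is feasible if and only if $\Theta_\delta$ contains a worst case perturbation. Assertion ii) of Theorem 1 holds for each of its solutions. For every positive odd $N<2l-1$, the equivalence fails for some $n$ and some data.

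*Proof:* A worst case perturbation in $\Theta_\delta$ gives feasibility by [8, Theorem 3 iii)]. Conversely, represent a solution by (5), and split $h_k$ into $x_k\in\mathbf R^n$ and $y_k\in\mathbf R^l$. Suppose that $[\lambda_{\min}(\Omega),\lambda_{\max}(\Omega)]$ contains no worst case perturbation. The second line of (8) gives

$$y_k=-(I_l-\theta_kM_{22})^{-1}\theta_kM_{21}x_k.$$

Hence $x_k\ne0$, and the first line of (8) gives (6) with $x_k$ in place of $h_k$. Since $M$ has McMillan degree at most $l$, Theorem 2 with $d=0$ yields a contradiction.

For the last assertion, take the second pencil of Theorem 3 with $r=l$. Set $M_{11}=M_0$ and $M_{22}=0$, and factor $M_1=M_{12}M_{21}$. In a solution (5) of (2), append $-\theta_kM_{21}h_k$ to each $h_k$. This produces a solution of the present dual problem. ∎

## IV. CONSTRUCTION OF THE MULTIPLIER

We prove Theorem 2 by moving to the unit circle and inducting on the size. The induction passes to quotients by parameter-dependent invariant subspaces, so we state it for vector bundles. We refer to [11] for Riemann–Roch, duality and ruled surfaces.

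### A. Formulation on the Unit Circle

A vector bundle $V$ on $\mathbf P^1$ splits as $\bigoplus\mathcal O(k_i)$, and $\chi(V)=\sum(k_i+1)$. We have $H^1(V)=0$ exactly when all splitting degrees $k_i$ are at least $-1$. The bundle is generated by global sections exactly when they are all nonnegative.

We regard local sections of $V$ as rows $v$ of rational functions of $z$. Let $V^\sharp$ be the bundle formed by the columns $v^\sharp$; it has the same splitting degrees. Sections of $V^\sharp\otimes V$ are then rational matrices. A global section $P$ is *Hermitian* if $P^\sharp=P$. At $z\in\mathbf T$ it defines a Hermitian form on the dual of the fiber $V(z)$, and definiteness refers to this form. Fix an integer $d\ge0$.

**Definition 1:** An *admissible triple* $(V,V_+,\Phi)$ consists of bundles $V\subset V_+$ of the same rank $n\ge1$ that coincide near $\mathbf T$, and a rational matrix $\Phi$ with

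$$V\Phi\subset V_+(d[0]+d[\infty]).$$

We require that the endomorphism induced by $\Phi$ on $V(z)$ have no imaginary eigenvalue for $z\in\mathbf T$. We put $\ell=\chi(V_+)-\chi(V)$ and $\mathcal L(P)=P\Phi+\Phi^\sharp P$.

**Proposition 1:** Let $(V,V_+,\Phi)$ be admissible. Suppose that all splitting degrees of $V$ are at least an integer $\kappa\ge0$ with $\kappa+1>(n-1)(d+\ell/n)$. Then $\mathcal L(P)\succ0$ on $\mathbf T$ for some Hermitian $P\in H^0(V^\sharp\otimes V)$.

*Proof of Theorem 2:* If $\mathcal I$ is a point, enlarge it slightly. Choose real $c_0,c_1$ such that $\theta(z)=c_0+c_1(z+z^{-1})$ maps $\mathbf T$ onto $\mathcal I$. Let $\kappa$ be the right side of (4), and put

$$\Phi=M(\theta(z)),\qquad V=\mathcal O(\kappa[\infty])^n,\qquad V_+=V+VM_{\rm r}(\theta(z)).$$

This triple is admissible. By the local Smith–McMillan form, $\ell$ is the McMillan degree of $M_{\rm r}(\theta(z))$, so $\ell\le2l$.

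Proposition 1 gives a Hermitian Laurent polynomial $P$ with exponents in $[-\kappa,\kappa]$. The sum $P(z)+P(z^{-1})$ satisfies the same inequality and is a polynomial of degree at most $\kappa$ in $\theta$. Since $M$ is real, the negative of its entrywise real part satisfies (1). ∎

### B. The Spectral Sheaf

Let $\pi:S\to\mathbf P^1$ be the ruled surface whose fiber coordinate is $s$ over $z\ne0,\infty$, is $z^ds$ near $z=0$, and is $z^{-d}s$ near $z=\infty$. Denote its section at infinity by $\Sigma$, the fibers over $0$ and $\infty$ by $F_0$ and $F_\infty$, and a general fiber by $F$.

The map $\sigma(z,s)=(1/\bar z,-\bar s)$ is an antiholomorphic involution of $S$, with fixed set $\mathbf T\times(j\mathbf R\cup\{\infty\})$. A superscript $\sigma$ denotes conjugate pullback of a function, section or sheaf. In particular, $s^\sigma=-s$.

Put $\Delta=\Sigma+dF_\infty$. Since $\Sigma^2=-2d$, we have $\Delta^2=F^2=0$ and $\Delta\cdot F=1$. The canonical class is $-2\Delta-2F$. Thus an integral curve $C\ne\Sigma$ of arithmetic genus $g$ satisfies

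$$\mu:=C\cdot F\ge0,\quad\nu:=C\cdot\Delta\ge0,\quad C^2=2\mu\nu,\quad g=(\mu-1)(\nu-1)\le\mu\nu.\tag{9}$$

For a sheaf $\mathcal A$ of dimension at most one, let $c(\mathcal A)$ be its support divisor, counted with multiplicities, and define

$$e(\mathcal A)=\chi(\mathcal A)-\tfrac12c(\mathcal A)^2.$$

We call $\mathcal A$ *pure* if it has no nonzero subsheaf with finite support.

Given an admissible triple, put $W=V_+(d[\infty])$. The polar divisor of $s$ is $\Sigma+dF_0+dF_\infty$, so there is an injective map

$$\psi:(\pi^*V)(-\sigma\Delta)\longrightarrow\pi^*W,\qquad v\longmapsto v(sI-\Phi).\tag{10}$$

Its cokernel $\mathcal G$ is the *spectral sheaf*. It is pure because it has a two-term locally free resolution. Its support divisor is that of $\det\psi$, and has class $n\Delta+(dn+\ell)F$. By admissibility, the support contains no fixed point of $\sigma$. In particular, it contains neither $\Sigma$ nor a fiber over $\mathbf T$.

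The line bundle $\mathcal O(-\sigma\Delta)$ has degree $-1$ on fibers, so its direct images vanish. Hence $\pi_*\mathcal G=W$, multiplication by $s$ acts as $\Phi$, and $\chi(\mathcal G)=\chi(W)$. It follows that

$$e(\mathcal G)=\chi(V)-(n-1)(dn+\ell).\tag{11}$$

The next two lemmas are proved in the Appendix.

**Lemma 1:** A spectral sheaf $\mathcal G$ with $e(\mathcal G)>0$ has a subsheaf $\mathcal G'$ such that $e(\mathcal G')>0$, the quotient $\mathcal G/\mathcal G'$ is pure, and $\mathcal G'$ is torsion-free of rank one on an integral curve that is not a fiber.

**Lemma 2:** Let $C\subset S$ be an integral curve that is not a fiber and contains no fixed point of $\sigma$. Let $\mathcal G$ be torsion-free of rank one on $C$, with $e(\mathcal G)>0$. Put $V=\pi_*(\mathcal G(-\Delta))$, and let $\Phi$ be multiplication by $s$. Then $H^1(V)=0$, and $\mathcal L(P)\succ0$ on $\mathbf T$ for some Hermitian $P\in H^0(V^\sharp\otimes V)$.

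*Proof of Proposition 1:* We use induction on $n$. Since $\chi(V)\ge n(\kappa+1)$, equation (11) gives $e(\mathcal G)>0$. Take $\mathcal G'$ from Lemma 1, and put $W'=\pi_*\mathcal G'$ and $V'=\pi_*(\mathcal G'(-\Delta))$. These are subsheaves of $W$, and their common generic fiber is $\Phi$-invariant.

On $\Sigma$, the map (10) is the inclusion $V(d[\infty])\subset W$. Thus $\mathcal G|_\Sigma=W/V(d[\infty])$. Sections of $\mathcal G'(-\Sigma)$ vanish in this quotient, which shows that $V'\subset V$.

The sheaf $W/W'$ embeds in $\pi_*(\mathcal G/\mathcal G')$. It has no torsion over $\mathbf T$, because $\mathcal G/\mathcal G'$ is pure and its support contains no fiber there. Hence the saturation $U$ of $V'$ in $V$ coincides with $V'$ and $W'$ near $\mathbf T$.

Lemma 2 gives $H^1(V')=0$, and hence $H^1(U)=0$. It also gives a Hermitian $P_1\in H^0(V^\sharp\otimes V)$ such that, for $z\in\mathbf T$, the form $\mathcal L(P_1)(z)$ is positive semidefinite with kernel equal to the annihilator of $U(z)$. If $U=V$, we are done. This includes the case $n=1$.

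Otherwise, divide $V$ and $V_+$ by the respective saturations of $V'$. We obtain an admissible triple of smaller rank, with first bundle $V''=V/U$ and with no larger $\ell$. The splitting degrees of the quotient $V''$ are at least $\kappa$. Since $(n-1)(d+\ell/n)$ is nondecreasing in $n$ and $\ell$, induction supplies a solution $P''$ for this triple.

The kernel of $V^\sharp\otimes V\to V''^\sharp\otimes V''$ is an extension of $U^\sharp\otimes V''$ by $V^\sharp\otimes U$. Both have splitting degrees at least $-1$, so this kernel has $H^1=0$. Therefore $P''$ lifts to a global section $P_2$, which we may take Hermitian.

On $\mathbf T$, the form $\mathcal L(P_2)$ is positive definite on the kernel of $\mathcal L(P_1)$. By compactness, $tP_1+P_2$ is a solution for large $t$. ∎

## V. CONCLUSION

For one real uncertain parameter, the dual LMIs of [8] are exact at a degree that can be read from the dimensions of the data. No rank test is needed at that degree, and the result applies to performance analysis as well as stability analysis. The construction depends on the spectral set being a curve, and it does not address the multiple-parameter results of [8].

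## APPENDIX

We use the following known facts. Let $C\subset S$ be an integral curve with arithmetic genus $g$ and dualizing sheaf $\omega$. Let $\mathcal A$ be torsion-free of rank one on $C$, and put $\mathcal A^D=\mathcal Hom(\mathcal A,\omega)$.

- *Duality.* The sheaf $\mathcal A^D$ is torsion-free of rank one, $h^0(\mathcal A^D)=h^1(\mathcal A)$, and $\chi(\mathcal A^D)=-\chi(\mathcal A)$. A nonzero map between two such sheaves is injective, so it cannot decrease $\chi$. Since $\chi(\omega)=g-1$, we have $H^1(\mathcal A)=0$ whenever $\chi(\mathcal A)\ge g$.
- *Clifford's inequality* [9, Appendix]. If $h^0(\mathcal A)$ and $h^1(\mathcal A)$ are both positive, their sum is at most $g+1$.
- *Witt's theorem* [15]. In the function field of a smooth projective real curve without real points, $-1$ is a sum of two squares.

**PROOF OF LEMMA 1:** Among the subsheaves of $\mathcal G$ with $e>0$, choose $\mathcal A$ whose support divisor has the fewest components, counted with multiplicity. Let $C$ be one component, with equation $f$. Put

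$$\mathcal A_1=\ker(f:\mathcal A\to\mathcal A(C)),\qquad\mathcal A_2=\mathrm{im}(f:\mathcal A(-C)\to\mathcal A).$$

Then $\mathcal A/\mathcal A_1\cong\mathcal A_2(C)$, and $c(\mathcal A_1)=kC$ for some $k\ge1$. Riemann–Roch gives

$$e(\mathcal A)=e(\mathcal A_1)+e(\mathcal A_2)-(k-1)\,C\cdot c(\mathcal A_2).$$

The intersection number is nonnegative by (9). If $\mathcal A_2\ne0$, both subsheaves have fewer components and one has $e>0$, a contradiction. Thus $\mathcal A$ is torsion-free of rank $k$ on $C$. Since $\chi(\mathcal A)>0$, it has a nonzero section. As $\pi_*\mathcal G$ is torsion-free, $C$ is not a fiber.

Take a line bundle $\mathcal N$ on $C$ of degree $\lceil\chi(\mathcal A)/k\rceil-1$. Then $\chi(\mathcal A\otimes\mathcal N^{-1})>0$, so $\mathcal N$ embeds in $\mathcal A$. If $k\ge2$, then (9) gives

$$\chi(\mathcal N)\ge\chi(\mathcal A)/k-g>kC^2/2-g\ge C^2/2,$$

again contradicting minimality. Hence $k=1$.

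Let $\mathcal G'$ be the preimage of the largest finitely supported subsheaf of $\mathcal G/\mathcal A$. It is pure with support divisor $C$, and so is torsion-free of rank one on $C$. Moreover, $e(\mathcal G')\ge e(\mathcal A)$ and $\mathcal G/\mathcal G'$ is pure. ∎

**PROOF OF LEMMA 2:** By (9), the hypothesis $e(\mathcal G)>0$ means that

$$\chi(\mathcal G)\ge\mu\nu+1=g+\mu+\nu.\tag{12}$$

Both $\mathcal G(-\Delta)$ and $\mathcal G(-F)$ therefore have $H^1=0$. Since $C$ is finite over $\mathbf P^1$, we get $H^1(V)=0$, and $W=\pi_*\mathcal G$ is generated by global sections.

The triple $(V,W(-d[\infty]),\Phi)$ is admissible, and its spectral sheaf surjects onto $\mathcal G$. Since $\chi(W)-\chi(V)=\nu$, both sheaves have support class $\mu\Delta+\nu F$. The kernel has finite support, so it is zero by purity. Thus (10) resolves $\mathcal G$. Tensoring with $\mathcal G^\sigma$ gives an exact sequence

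$$0\to\mathcal K\to\pi^*V\otimes\mathcal G^\sigma(-\sigma\Delta)\to\pi^*W\otimes\mathcal G^\sigma\to\mathcal T\to0,\qquad\mathcal T=\mathcal G\otimes\mathcal G^\sigma.\tag{13}$$

On $\mathcal G^\sigma$, multiplication by $s$ acts as $-\Phi^\sharp$. By the projection formula, the middle map on global sections is therefore

$$-\mathcal L:H^0(V^\sharp\otimes V)\to H^0(W^\sharp\otimes W).$$

It suffices to prove two assertions:

- (A) $H^1(\mathcal K)=0$.
- (B) Some Hermitian $Q\in H^0(W^\sharp\otimes W)$ is positive definite on $\mathbf T$ and maps to zero in $\mathcal T$.

Indeed, (13) then gives $Q=\mathcal L(P)$, and we replace $P$ by its Hermitian part.

*Case 1: $\sigma C\ne C$.* The map $\psi$ is generically invertible along $\sigma C$, and $\mathcal G^\sigma$ is torsion-free there. Hence $\mathcal K=0$, which proves (A).

Suppose that (B) fails. The Hermitian sections that are positive definite on $\mathbf T$ form an open convex cone. This cone contains $\sum v_i^\sharp v_i$ for a basis $(v_i)$ of $H^0(W)$. Its image in $H^0(\mathcal T)$ is relatively open and misses zero. By separation, there is a linear functional $\Lambda$ on $H^0(\mathcal T)$ that is positive on this image and real on Hermitian elements. Here Hermitian means fixed by conjugate pullback followed by exchange of the two factors.

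The space $Y=H^0(\mathcal G|_{\sigma C})$ has dimension $C\cdot\sigma C=C^2$. Define a Hermitian form on it by

$$\beta(y,y')=\Lambda(y\otimes y'^\sigma).$$

Each $v^\sharp v$ with $v\in H^0(W)$ lies in the closure of the cone, so $\beta$ is nonnegative on the image of $H^0(\mathcal G)$. Also $\sum\beta(v_i,v_i)>0$. Thus the rank $\rho$ of $\beta$ satisfies

$$0<\rho\le C^2<2\chi(\mathcal G).\tag{14}$$

For functions $\varphi$ on the finite scheme $C\cap\sigma C$, we have $\beta(\varphi y,y')=\beta(y,\varphi^\sigma y')$. The radical of $\beta$ is therefore a submodule. Its preimage is a subsheaf $\mathcal E\subset\mathcal G$ with $\chi(\mathcal E)=\chi(\mathcal G)-\rho$.

Since there are no fixed points, the set $C\cap\sigma C$ is a disjoint union $Z\cup\sigma Z$. The form $\beta$ vanishes on each of the two corresponding summands of $Y$. Its nondegenerate quotient consequently has signature $(\rho/2,\rho/2)$. The image of $H^0(\mathcal G)$ is a nonnegative subspace of that quotient, so $h^0(\mathcal G)-h^0(\mathcal E)\le\rho/2$. Hence

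$$h^0(\mathcal E)+h^1(\mathcal E)=2h^0(\mathcal E)-\chi(\mathcal G)+\rho\ge\chi(\mathcal G).\tag{15}$$

If one term on the left is zero, their sum is $|\chi(\mathcal G)-\rho|$, which is less than $\chi(\mathcal G)$ by (14). If both are positive, Clifford's inequality bounds their sum by $g+1$. In that case $g\ge1$, so $\mu,\nu\ge1$ by (9), and (12) gives $g+1<\chi(\mathcal G)$. Both alternatives contradict (15). This proves (B).

*Case 2: $\sigma C=C$.* The curve is not a section, because an invariant section has fixed points over $\mathbf T$. Thus $\mu\ge2$, and $g\ge0$ forces $\nu\ge1$.

We first prove (A). The determinant of $\psi$ is an equation $f$ of $C$, and it annihilates $\mathcal G^\sigma$. The adjugate of $\psi$ therefore induces a map $\mathcal T(-C)\to\mathcal K$. At a smooth point of $C$, the map $\psi$ is locally equivalent to $\mathrm{diag}(1,\dots,1,f)$, so the induced map is an isomorphism there. Consequently $H^1(\mathcal K)$ is a quotient of $H^1(\mathcal T(-C))$. By Serre duality, the dual of the latter is

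$$\mathrm{Hom}(\mathcal T(-C),\omega)=\mathrm{Hom}\big(\mathcal G(-C),(\mathcal G^\sigma)^D\big).$$

This space is zero because $\chi(\mathcal G)-C^2>-\chi(\mathcal G)$.

We prove (B) in three steps.

*Step 1: A function of norm $-1$.* The involution $\sigma$ has no fixed point on the normalization of $C$. Witt's theorem gives $\sigma$-invariant rational functions with $\alpha_1^2+\alpha_2^2=-1$. Then $w=\alpha_1+j\alpha_2$ satisfies $ww^\sigma=-1$.

We may assume that $w$ is a unit at every singular point. To see this, write the singular set as a disjoint union $Z\cup\sigma Z$. By weak approximation, choose a rational function $h$ such that $h/w\equiv1$ to high order on all branches over $Z$, and $h\equiv1$ to high order on all branches over $\sigma Z$. Replace $w$ by $wh^\sigma/h$, which preserves $ww^\sigma=-1$. The new function is congruent to $1$ modulo the conductor at $Z$, so it is a unit there. The identity $ww^\sigma=-1$ makes it a unit at $\sigma Z$ too.

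Now $\mathrm{div}(w)=\sigma B_0-B_0$, where $B_0$ is the polar divisor. Let $B$ differ from $B_0$ by a $\sigma$-invariant divisor on the smooth locus. For $u\in H^0(\mathcal O_C(B))$, the function $u'=wu^\sigma$ belongs to the same space, and

$$uu^\sigma+u'u'^\sigma=0.\tag{16}$$

*Step 2: Choice of $B$.* Fix $z_0\in\mathbf T$. Let $\mathcal A_1,\dots,\mathcal A_k$ be the ideal sheaves of the points of $C$ over $z_0$, and put $\mathcal A_0=(\mathcal G(-F))^D$. We claim that $B$ can be chosen with $\deg B\in\{g,g+1\}$ and

$$h^0(\mathcal A_i(B))=\max\{\chi(\mathcal A_i(B)),0\}\quad(i=0,\dots,k).\tag{17}$$

Equation (17) holds when $\deg B$ is large. It is enough to show that, for a dense open set of smooth points $a$, subtracting $a+\sigma a$ lowers each $h^0$ by $\min\{2,h^0\}$.

This is clear if $h^0\le1$. Otherwise, let $\varphi$ be the nonconstant ratio of two independent sections. Outside a finite set, evaluation at $a$ and $\sigma a$ has rank two whenever $\varphi(a)\ne\varphi(\sigma a)$. Since $\varphi$ is holomorphic and $\varphi\circ\sigma$ is antiholomorphic, they cannot agree on a nonempty open set. Repeated subtraction proves the claim.

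*Step 3: Construction of $Q$.* For $i\ge1$, we have $\chi(\mathcal A_i(B))=\deg B-g\ge0$, so (17) gives $H^1(\mathcal A_i(B))=0$. A general $u\in H^0(\mathcal O_C(B))$ therefore generates $\mathcal O_C(B)$ at every point over $z_0$.

By (12), $\chi(\mathcal G(-B-F))\ge\nu-1\ge0$. Hence (17) with $i=0$ gives $H^1(\mathcal G(-B-F))=0$, so $\pi_*(\mathcal G(-B))$ is generated by global sections. If $(v_i)$ is a basis of these sections, then the sections $uv_i$ span $W(z_0)$. Put

$$Q_{z_0}=\sum_i\big[(uv_i)^\sharp(uv_i)+(u'v_i)^\sharp(u'v_i)\big].$$

This section is positive semidefinite on $\mathbf T$ and positive definite at $z_0$. Its image in $\mathcal T$ is $(uu^\sigma+u'u'^\sigma)\sum_iv_i\otimes v_i^\sigma$, which is zero by (16). Since $\mathbf T$ is compact, a finite sum of such sections satisfies (B). ∎
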